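# Four-taxon parsimony under a molecular clock: counterexamples and a frequency correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maximum parsimony is known to be statistically consistent on four taxa when sites evolve with a molecular clock under the symmetric 2-color model or Kimura's 3ST model. We ask whether the clock alone is responsible, and find that it is not. With sufficiently many colors there are stationary reversible models, with frequencies arbitrarily close to uniform, under which the true clocklike tree has the greatest expected length. However, if an informative site with colors $a,b$ is weighted by $1/(\pi_a\pi_b)$, where $\pi$ is the equilibrium distribution, then parsimony is consistent on four clocklike taxa under every stationary reversible model. No other power of the frequencies has this property. For nucleotides we prove consistency of ordinary parsimony, in the same setting, for three families of models, and give a counterexample with two hidden substitution regimes. The remaining four-color stationary models are left open.

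## 1 Introduction

A basic requirement of a tree building method is that it should return the true tree when the sequences are long enough. Felsenstein [1] showed that maximum parsimony can fail this requirement on four taxa, using an example in which lineages evolve at different rates. Hendy and Penny [5] showed that, under the symmetric 2-color model, a molecular clock removes the difficulty for four taxa, though not for five (see also [9], [12]). Steel, Hendy and Penny [8, Theorem 10] used Hadamard conjugation to extend the four-taxon result to Kimura's 3ST model. Later work includes exact four-taxon conditions for models in which all substitutions are equally likely [7], and results for infinite-sites data under the multispecies coalescent [6].

The proofs in [5] and [8] depend on the group structure of the model. That structure is absent from most of the stationary models surveyed in [8, section 2.2.1], and from most models now fitted to data. It is therefore natural to ask whether four-taxon consistency is due to the clock or to the symmetry of the model. We know of no earlier treatment of this question.

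In section 1.2 we obtain a formula for the difference between the expected lengths of two trees. It shows that the clock suffices when there are two colors, or when the rooted tree is balanced. In section 2.1 we show that weighting sites by inverse color frequencies gives consistency on four clocklike taxa for all stationary reversible models. In particular, the theorem of [8] holds for every symmetric rate matrix, on any number of colors. In section 2.2 we show that, when the number of colors is unrestricted, ordinary parsimony can fail if either reversibility or uniformity of the frequencies is dropped.

In section 3 we turn to nucleotides. We prove consistency on four clocklike taxa for three families of stationary models, one of which contains the HKY model with a transition bias and arbitrary base frequencies. We then give a covarion-style model for which consistency fails.

### 1.1 General Formulation

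**Models** Let $C$ be a finite set of $c\ge2$ colors. Let $R$ be an irreducible rate matrix on $C$ with equilibrium distribution $\pi$. In the associated *stationary model* the root of a tree is colored according to $\pi$, and an edge of length $y>0$ has transition matrix $M_y=\exp(yR)$. This matrix is invertible and has positive entries. The model is *reversible* if $\pi_aR_{ab}=\pi_bR_{ba}$ for all $a,b$. Thus $R$ is symmetric precisely when the model is reversible and $\pi$ is uniform.

A *modulated model* is a stationary model on a possibly larger finite set of states, each of which carries a color. Every color is carried by some state, and only the colors are observed. In this case $\pi$ denotes the equilibrium distribution of the colors. Covarion models are of this kind [3], [11].

Vectors are rows, and $e_a$ is the unit vector at $a$. We write $f_{a_1a_2a_3a_4}$ for the probability of the pattern in which leaf $i$ has color $a_i$. Sites are independent and identically distributed.

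**The molecular clock** The unrooted fully resolved trees on four leaves are $T_1=12|34$, $T_2=13|24$ and $T_3=14|23$. The true tree will always be $T_1$. Let $u$ be its vertex adjacent to leaves 1 and 2, and $w$ its other internal vertex. Under the molecular clock hypothesis all leaves are equally distant from the root. Up to relabelling there are two cases.

- In a *balanced tree* the root lies on the edge $uw$.
- In a *comb* the root lies on the edge to leaf 4. Here $u$, $w$ and the root have heights $t$, $h=t+\tau$ and $h+r$, with $t,\tau,r>0$. The path from $w$ to leaf 4 has length $s=h+2r$, and the total length of the tree is $L=2t+\tau+h+s$.

**Parsimony and its weighted forms** The *Fitch length* of a pattern on a tree is the least number of color changes needed to explain it. For $a\ne b$, each of the patterns $aabb$, $abab$, $abba$ has length 1 on one tree and length 2 on the other two. Every other pattern has the same length on all three trees.

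For real $\beta$ put $\omega_a=\pi_a^{-\beta}$. We define *$\beta$-parsimony* by giving these informative patterns weight $\omega_a\omega_b$, giving other patterns weight 1, and selecting a tree of least weighted length. Ordinary maximum parsimony is the case $\beta=0$. When $\pi$ is uniform, all values of $\beta$ give the same method.

Let $\bar l(T)$ be the expected weighted length of a site on $T$, and put

$$\Delta=\bar l(T_2)-\bar l(T_1)=\sum_{a,b}\omega_a\omega_b\,(f_{aabb}-f_{abab}).\tag{1}$$

By the law of large numbers, the method is *consistent* if $\bar l(T_1)$ is strictly the smallest of the three expected lengths: it then selects $T_1$ with probability tending to 1. If another tree has strictly smaller expected length, this probability tends to 0, and we call the method *misleading*. Both conclusions persist when $\pi$ is replaced by the observed color frequencies.

Under the clock, leaves 1 and 2 are interchangeable, so $\bar l(T_3)=\bar l(T_2)$. Hence $\Delta>0$ gives consistency, while $\Delta<0$ means that the true tree is the worst of the three.

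### 1.2 What the Clock Alone Provides

Consider any modulated model on a clocklike tree, and write $\langle x,x'\rangle=\sum_a\omega_ax_ax'_a$. Let $Y$ be the conditional distribution of the color of leaf 1 given the state at $u$. Let $m$ and $g$ be the conditional distributions of the colors of leaves 3 and 4 given the state at $w$.

Given the states at $u$ and $w$, the four leaves are independent, with distributions $Y,Y,m,g$. Therefore

$$\Delta=\mathbb E\big[\langle Y,Y\rangle\langle m,g\rangle-\langle Y,m\rangle\langle Y,g\rangle\big].\tag{2}$$

On a comb, leaves 1 and 3 are equally distant from $w$, so the conditional mean of $Y$ given the state at $w$ is $m$. Put $x=Y-m$, a vector whose entries sum to zero. On substituting in (2), the terms free of $x$ cancel and the terms linear in $x$ have mean zero. Thus, for a comb,

$$\Delta=\mathbb E\big[\langle x,x\rangle\langle m,g\rangle-\langle x,m\rangle\langle x,g\rangle\big].\tag{3}$$

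Note that $Y\neq m$ with positive probability. Indeed, a transition matrix $M_y$ is invertible and fixes constant functions, so it maps the indicator function of a color to a nonconstant function. Hence $Y$ depends on the state at $u$. Moreover, every pair of states at $u$ and $w$ has positive probability.

**Theorem 1** *For any modulated model and any $\beta$, $\beta$-parsimony is consistent on every balanced clocklike four-taxon tree. If $c=2$, it is also consistent on every comb.*

**Proof** On a balanced tree $g=m$. Distinct probability vectors are not proportional, so (2) is positive by the Cauchy–Schwarz inequality. If $c=2$ then $x=(x_1,-x_1)$, and the integrand of (3) equals

$$\omega_1\omega_2x_1^2(m_1+m_2)(g_1+g_2)=\omega_1\omega_2x_1^2.\qquad\square$$

Any failure must therefore involve a comb and at least three colors.

## 2 Models with Any Number of Colors

### 2.1 Reversible models and inverse frequency weights

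In place of Hadamard conjugation we use the standard spectral decomposition of a reversible chain, which is applied to pairs of leaves in [8, Theorem 4]. The argument does not need a clock. It gives a condition on the pendant edges that is the same for every rate matrix.

**Theorem 2** *Consider a stationary reversible model on $T_1$, with pendant edge lengths $t_1,t_2,t_3,t_4$ and central edge length $\tau$.*

*(1) If $\max(t_1,t_2)\le\min(t_3,t_4)$ or $\max(t_3,t_4)\le\min(t_1,t_2)$, then 1-parsimony is consistent for every $\tau>0$.*

*(2) Otherwise, 1-parsimony is misleading for all sufficiently small $\tau>0$.*

**Proof** Choose real eigenfunctions $\phi_0=1,\phi_1,\dots,\phi_{c-1}$ of $R$, orthonormal in $L^2(\pi)$. Write their eigenvalues as $-\lambda_i$, so that $\lambda_0=0$ and $\lambda_i>0$ for $i\ge1$. Then $M_y(a,b)=\pi_b\sum_ie^{-\lambda_iy}\phi_i(a)\phi_i(b)$, and so

$$\sum_b\frac{M_y(a,b)M_{y'}(a',b)}{\pi_b}=\sum_ie^{-\lambda_i(y+y')}\phi_i(a)\phi_i(a').\tag{4}$$

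Let $U,W$ be the colors at $u,w$, and put

$$A_{ij}=\mathbb E[\phi_i(U)^2\phi_j(W)^2],\qquad B_{ij}=\mathbb E[\phi_i(U)\phi_i(W)\phi_j(U)\phi_j(W)].$$

By reversibility $(U,W)$ and $(W,U)$ have the same distribution. Hence $A_{ij}=A_{ji}\ge0$, and

$$A_{ij}-B_{ij}=\tfrac12\,\mathbb E\big[(\phi_i(U)\phi_j(W)-\phi_j(U)\phi_i(W))^2\big]\ge0.\tag{5}$$

Conditioning on $U,W$ in (1) and applying (4) gives

$$\Delta=\sum_{i,j}\Big(A_{ij}e^{-\lambda_i(t_1+t_2)-\lambda_j(t_3+t_4)}-B_{ij}e^{-\lambda_i(t_1+t_3)-\lambda_j(t_2+t_4)}\Big).$$

Let $D_{ij}(y,y')=e^{-\lambda_iy-\lambda_jy'}-e^{-\lambda_jy-\lambda_iy'}$. Since $A$ is symmetric, we can rewrite the last equation as

$$\Delta=\sum_{i,j}(A_{ij}-B_{ij})e^{-\lambda_i(t_1+t_3)-\lambda_j(t_2+t_4)}+\sum_{i<j}A_{ij}D_{ij}(t_1,t_4)D_{ij}(t_2,t_3).\tag{6}$$

The first sum is positive, by (5) and because $A_{0j}-B_{0j}=1-e^{-\lambda_j\tau}$. It tends to 0 as $\tau\to0$, since then $\mathbb P[U=W]\to1$.

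Now $D_{ij}(y,y')$ has the sign of $(\lambda_i-\lambda_j)(y'-y)$, and $A_{0j}=1$. So the second sum has the sign of $(t_4-t_1)(t_3-t_2)$, for every $\tau\ge0$. For $\bar l(T_3)-\bar l(T_1)$ the same argument applies, with the product $(t_3-t_1)(t_4-t_2)$.

Under the hypothesis of part (1) both products are non-negative, which gives consistency. For part (2), relabel so that $t_1\le t_2$ and $t_3\le t_4$. The failure of the hypothesis means that $t_3<t_2$ and $t_1<t_4$. Then (6) is negative for small $\tau$. $\square$

**Corollary** *On four taxa with a molecular clock, 1-parsimony is consistent under every stationary reversible model. Ordinary maximum parsimony is consistent under every stationary model with a symmetric rate matrix.*

**Proof** A balanced tree has $t_1=t_2$ and $t_3=t_4$. A comb has $t_1=t_2<t_3<t_4$. Theorem 2(1) applies in both cases. $\square$

**Remark** The corollary contains the four-taxon theorems of [5] and [8]. Since expected lengths are linear in the pattern probabilities, it also holds when the reversible rate matrix and the clocklike edge lengths are drawn at random for each site, provided $\pi$ and $T_1$ stay fixed. In particular, an unknown distribution of positive rates across sites does no harm.

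### 2.2 Inconsistency with the molecular clock hypothesis

We now show that the weights in the corollary cannot be omitted, or replaced by another power of the frequencies. Reversibility cannot be omitted either.

**Theorem 3** *(1) For every $\beta\ne1$ and $\varepsilon>0$ there is a stationary reversible model on a finite set of colors, with $\max_a\pi_a<(1+\varepsilon)\min_a\pi_a$, and a clocklike comb on which $\beta$-parsimony has $\Delta<0$.*

*(2) There is a nonreversible stationary model on a finite set of colors, with uniform $\pi$, and a clocklike comb on which maximum parsimony has $\Delta<0$.*

The idea is to arrange that $\Delta$ is dominated by the histories in which $u$ and $w$ both have one special color $z$. The next lemma does this, and reduces the problem to an inequality for a small matrix which need not be a rate matrix.

**Lemma** *Let $I$ be a finite set with $z\in I$. Let $S$ be a real $I\times I$ matrix with non-negative off-diagonal entries, and put $E_y=\exp(yS)$. Let $q_a>0$ for $a\in I$, and write $[v,v']=\sum_aq_a^{1-\beta}v_av'_a$. Given a comb, put*

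$$v=e_zE_t,\qquad v'=e_zE_h,\qquad v''=e_zE_r^{\mathsf T}E_{r+h},$$

*and suppose that*

$$\Theta:=[v,v][v',v'']-[v,v'][v,v'']<0.\tag{7}$$

*Then there is a stationary model for which $\beta$-parsimony has $\Delta<0$ on this comb. Up to a common factor, its equilibrium frequencies all belong to $\{q_a:a\in I\}$. It is reversible if $S$ is symmetric.*

**Proof** We arrange the colors in blocks, indexed by $I$ and one further symbol $o$. The block sizes are $n_z=1$, $n_a=n$ for $a\in I-\{z\}$, and $n_o=N$. Put $q_o=q_z$, $p_a=n_aq_a$, and $P=\sum_{a\in I\cup\{o\}}p_a$.

Define a matrix $Q$ on the blocks by setting, for $a,b\in I$,

$$Q_{ab}=S_{ab}\sqrt{p_b/p_a}-\Lambda\delta_{ab},\qquad Q_{ao}=-\sum_{b\in I}Q_{ab},\qquad Q_{ob}=-\frac1{p_o}\sum_{a\in I}p_aQ_{ab},$$

and let $Q_{oo}$ make the last row sum to zero. Choose $\Lambda$, depending on $n$ but not on $N$, so large that all $Q_{ao}$ and $Q_{ob}$ with $a,b\in I$ are positive. Then $Q$ is an irreducible rate matrix with equilibrium $p/P$. If $S$ is symmetric, so is the matrix $(p_aQ_{ab})$.

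Now define a process on the colors. From a color in block $a$, it jumps to each color in a different block $b$ at rate $Q_{ab}/n_b$. In addition, at rate $\nu$, the color is redrawn uniformly from its current block. A color in block $a$ has equilibrium frequency $q_a/P$, and the process is reversible when $Q$ is. We take three limits in turn.

*Step 1: $\nu\to\infty$.* With probability tending to 1 a redraw occurs on every pendant edge. In the limit, the blocks at the leaves have the pattern probabilities $f^Q$ generated by $Q$, and the leaf colors are independent and uniform within these blocks. Hence (1) gives

$$P^{1-2\beta}\Delta\longrightarrow\sum_{a,b\in I\cup\{o\}}\frac{(q_aq_b)^{1-\beta}}{p_ap_b}\,P\,(f^Q_{aabb}-f^Q_{abab}).\tag{8}$$

*Step 2: $N\to\infty$.* The term $a=b=o$ in (8) is zero. A pattern containing a block $a\in I$ has probability at most $p_a/P$. So the terms with exactly one index equal to $o$ are $O(1/N)$.

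Next consider a history which visits $o$ but has all four leaves in $I$. If the root is in $I$, an event of probability $O(1/P)$, the history needs a jump out of $o$. If the root is in $o$, it needs such a jump on each side of the root. The rate of leaving $o$ is $O(1/N)$, and $P=O(N)$. These histories therefore contribute $O(1/N)$ to $Pf^Q$.

For histories that stay in $I$, an edge of length $y$ from block $a$ to block $b$ contributes the factor $e^{-\Lambda y}E_y(a,b)\sqrt{p_b/p_a}$. Multiply these factors over the six edges of the rooted comb, and by the root weight. The powers of $p$ at the root cancel. Each leaf leaves a factor $p^{1/2}$, and each of $u,w$ leaves a factor $p^{-1/2}$. So the right side of (8) tends to

$$e^{-\Lambda L}\sum_{a,b\in I}\frac{E_\tau(b,a)}{\sqrt{p_ap_b}}\,\Theta(a,b).\tag{9}$$

Here $a,b$ are the blocks at $u,w$, and $\Theta(a,b)$ is the expression in (7) formed from $e_aE_t$, $e_bE_h$ and $e_bE_r^{\mathsf T}E_{r+h}$. It does not depend on $n$ or $\Lambda$.

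*Step 3: $n\to\infty$.* The sum in (9) tends to its term with $a=b=z$, namely $E_\tau(z,z)\Theta/q_z$. This is negative, since $E_\tau(z,z)\ge e^{\tau S_{zz}}>0$.

Choosing $n$, $\Lambda$, $N$ and $\nu$ sufficiently large, in that order, gives $\Delta<0$. $\square$

**Proof of Theorem 3** Let $I=\{z,i,j,k\}$, in that order, with $q_z=q_k=1$. For $0<\theta<1$ and $\gamma,\zeta>0$, put

$$S=\begin{pmatrix}-\gamma&\mu\\ \mu^{\mathsf T}&S_0\end{pmatrix},\qquad \mu=(1,0,1),\qquad S_0=\begin{pmatrix}-\theta&\theta&0\\1-\theta&\theta-1&0\\0&0&\zeta\end{pmatrix}.$$

We first let $\gamma\to\infty$. The entries of $E_y$ are non-negative and non-increasing in $\gamma$. They are therefore bounded, uniformly in $\gamma$, for $y$ in any bounded interval.

Let $\bar E_y$ consist of the last three rows of $E_y$. The equation $dE_y/dy=SE_y$ gives

$$e_zE_y=e^{-\gamma y}e_z+\int_0^ye^{-\gamma(y-y')}\mu\bar E_{y'}\,dy',$$

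$$\bar E_y=(0\,|\,e^{yS_0})+\int_0^ye^{(y-y')S_0}\mu^{\mathsf T}e_zE_{y'}\,dy'.$$

The first equation shows that $e_zE_y=O(e^{-\gamma y}+1/\gamma)$. The second then shows that $\bar E_y=(0\,|\,e^{yS_0})+O(1/\gamma)$, uniformly on bounded intervals. Substituting this in the first, we obtain $\gamma e_zE_y\to(0,\mu e^{yS_0})$ for each $y>0$. The same argument applies to $S^{\mathsf T}$. Consequently

$$\gamma v\to(0,d_t,e^{\zeta t}),\qquad\gamma v'\to(0,d_h,e^{\zeta h}),\qquad\gamma v''\to(0,d'',e^{\zeta s}).$$

Here $d_y=(1-\theta+\theta e^{-y},\ \theta-\theta e^{-y})$. The two entries of $d''$ lie in $[0,2]$, because the upper left $2\times2$ block of $S_0$ is a rate matrix.

Next let $r\to\infty$. Then $e^{-\zeta s}(0,d'',e^{\zeta s})\to e_k$, and so

$$\lim_{r\to\infty}\lim_{\gamma\to\infty}e^{-\zeta s}\gamma^4\Theta=e^{\zeta h}[d_t,d_t]-e^{\zeta t}[d_t,d_h],$$

where the brackets now involve only the coordinates $i,j$. As $\zeta\to0$ the right side tends to

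$$[d_t,d_t-d_h]=\theta(e^{-t}-e^{-h})\Big(q_i^{1-\beta}(1-\theta+\theta e^{-t})-q_j^{1-\beta}(\theta-\theta e^{-t})\Big).$$

This is negative for large $t$, with $h=t+1$, provided

$$(1-\theta)\,q_i^{1-\beta}<\theta\,q_j^{1-\beta}.\tag{10}$$

Thus, when (10) holds, we can choose $t,\zeta,r,\gamma$ in that order so that (7) holds.

For part (1), take $\theta=\frac12$, so that $S$ is symmetric. Give $q_i,q_j$ the values $1$ and $1+\varepsilon/2$ in whichever order satisfies (10). This is possible because $\beta\ne1$.

For part (2), take $\theta=\frac23$ and $q_i=q_j=1$. The resulting model has uniform $\pi$, and by the corollary it cannot be reversible. $\square$

## 3 Applications to Nucleotide Models

The models of Theorem 3 use many colors, and we have not tried to minimise their number. We now take $c=4$ and $\beta=0$. Thus $\langle\cdot,\cdot\rangle$ is the ordinary inner product, and we write $|\cdot|$ for its norm.

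### 3.1 Consistency of maximum parsimony for three families of models

In the Tamura–Nei model [10] the nucleotides form two classes, the purines and the pyrimidines. After rescaling time, $R_{ab}=\pi_b$ when $a,b$ lie in different classes, and $R_{ab}=\kappa_G\pi_b$ when $a\neq b$ both lie in the class $G$. The HKY model [4] is the case in which the two parameters $\kappa_G$ are equal.

**Theorem 4** *On four taxa with a molecular clock, maximum parsimony is consistent under a stationary four-color model in each of the following cases:*

*(1) $\pi$ is uniform (reversibility is not required);*

*(2) the model is reversible and $\max_a\pi_a\le2\min_a\pi_a$;*

*(3) the model is a Tamura–Nei model with both $\kappa_G\ge1$, and $\pi$ is arbitrary.*

**Proof** By Theorem 1 we need only consider a comb.

For $x\neq0$, let $m^\perp,g^\perp$ be the components of $m,g$ orthogonal to both $x$ and $(1,1,1,1)$. These last two vectors are orthogonal to each other, so

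$$\langle m,g\rangle-\frac{\langle x,m\rangle\langle x,g\rangle}{|x|^2}=\frac14+\langle m^\perp,g^\perp\rangle\ge\frac14-\frac14|m^\perp-g^\perp|^2\ge\frac{1-|m-g|^2}4.$$

By (3), it suffices in the first two cases to show that $|m-g|<1$ for each color $a$ at $w$.

(1) We have $m=e_aM_h$ and, by Bayes' rule, $g=e_aM_r^{\mathsf T}M_rM_h$. The transition matrices are doubly stochastic, so they fix $\pi$ and have Euclidean operator norm 1. In particular the symmetric matrix $\mathrm{Id}-M_r^{\mathsf T}M_r$ has its eigenvalues in $[0,1]$. Hence

$$|m-g|=\big|(e_a-\pi)(\mathrm{Id}-M_r^{\mathsf T}M_r)M_h\big|\le|e_a-\pi|=\sqrt3/2.$$

(2) Here $m-g$ is row $a$ of $K=M_h-M_s$. This matrix is self-adjoint on $L^2(\pi)$, with eigenvalues in $[0,1)$. So $\alpha=K_{aa}$ lies in $[0,1)$, and

$$\alpha\ge(K^2)_{aa}=\sum_b\frac{\pi_a}{\pi_b}K_{ab}^2\ge\alpha^2+\frac12\sum_{b\ne a}K_{ab}^2.$$

Therefore $|m-g|^2\le2\alpha-\alpha^2<1$.

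(3) We use the familiar description of the model by two kinds of redraw [2, chapter 13]. At rate 1 the color is redrawn from $\pi$. While the color lies in class $G$, it is also redrawn from $\pi(\cdot\mid G)$ at rate $(\kappa_G-1)\pi(G)$. We treat the terms of (1) in two groups.

Suppose first that $a,b$ lie in different classes. Taking variances and covariances conditional on the color at $w$, the argument for (3) gives

$$f_{aabb}-f_{abab}=\mathbb E\big[\operatorname{Var}(Y_a)\,m_bg_b-\operatorname{Cov}(Y_a,Y_b)\,m_ag_b\big].$$

Now $Y_a-\pi_a(1-e^{-t})$ is the probability of reaching $a$ from $u$ without a redraw of the first kind. It is non-negative, and it vanishes unless the color at $u$ is in the class of $a$. The corresponding quantities for $a$ and $b$ thus have product zero. Hence $\operatorname{Cov}(Y_a,Y_b)\le0$, and these terms of (1) are non-negative.

Now let $G=\{a,b\}$ be a class, and let $\mathcal G$ be the event that all four leaves have colors in $G$. Let $J_{ij}$ be the indicator that leaves $i,j$ have the same color. Inspection of the patterns on two colors shows that the terms $(a,b)$ and $(b,a)$ of (1) sum to

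$$\Delta_G=\tfrac12\,\mathbb E\big[1_{\mathcal G}(J_{12}+J_{34}-J_{13}-J_{24})\big].$$

Condition on the positions of all redraws and on the class at every point of the tree. On $\mathcal G$, two leaves agree if the path between them has no redraw. Otherwise their colors are independent, and differ with probability $\eta=2\pi_a\pi_b/\pi(G)^2$. Thus

$$\Delta_G=\tfrac{\eta}{2}(P_{12}+P_{34}-P_{13}-P_{24}),$$

where $P_{ij}$ is the probability that $\mathcal G$ occurs and the path from $i$ to $j$ has no redraw.

The total redraw rate in $G$ is $\nu=1+(\kappa_G-1)\pi(G)\ge1$. The classes follow a reversible two-state chain. So a path of length $y$ which starts in $G$ ends in $G$ with probability

$$\sigma(y)=\pi(G)+(1-\pi(G))e^{-y}.$$

The function $\psi(y)=e^{\nu y}\sigma(y)$ is strictly increasing. With $b_0=\pi(G)e^{-\nu L}$, we have

$$P_{13}=b_0\psi(t)\psi(s),\quad P_{24}=b_0\psi(t)\psi(h),\quad P_{12}\ge b_0\psi(h)\psi(s),\quad P_{34}\ge b_0\psi(t)^2.$$

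The two inequalities follow by also requiring that the central edge have no redraw. Hence

$$\Delta_G\ge\tfrac12\eta\,b_0\,(\psi(h)-\psi(t))(\psi(s)-\psi(t))>0,$$

and so $\Delta>0$. $\square$

### 3.2 Inconsistency under a covarion-style model

Four observed colors are enough for a counterexample if a site can switch between two substitution regimes.

**Theorem 5** *There is a stationary reversible modulated model, whose eight states are the pairs (regime, nucleotide) for two regimes, and a clocklike comb, on which maximum parsimony applied to the nucleotides has $\Delta<0$. A change of regime leaves the nucleotide unchanged.*

**Proof** Order the nucleotides as $A,G,C,T$, and put

$$\mu^1=\tfrac1{20}(17,1,1,1),\qquad\mu^2=\tfrac1{20}(1,17,1,1),\qquad\xi=(1,1,-1,-1).$$

For $a\ne b$, let the substitution rates in the two regimes be

$$R^1_{ab}=\mu^1_b+\frac{\xi_a\xi_b}{500\,\mu^1_a},\qquad R^2_{ab}=\mu^2_b.$$

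These rates are positive, and $R^j$ is reversible with respect to $\mu^j$.

Put $\Pi(1,a)=\mu^1_a/16$ and $\Pi(2,a)=15\mu^2_a/16$. For $j'\ne j$, let the state $(j,a)$ change to $(j',a)$ at rate $\zeta\,\Pi(j',a)$. For $\zeta>0$ this gives an irreducible reversible process with equilibrium $\Pi$. Its nucleotide frequencies are $\pi=\frac1{20}(2,16,1,1)$.

Fix $\tau=1$. As $r\to\infty$ we have $g\to\pi$, while the joint distribution of $x$ and $m$ does not depend on $r$. By (3), $\Delta$ tends to

$$F(t,\zeta)=\mathbb E\big[|x|^2\langle m,\pi\rangle-\langle x,m\rangle\langle x,\pi\rangle\big].$$

This function is continuous at $\zeta=0$, where the state at $w$ still has distribution $\Pi$. So it suffices to show that $F(t,0)<0$ for some $t$.

Let $\zeta=0$ and $t\to\infty$. In regime 2 we have $x=O(e^{-t})$. For regime 1, put $\phi_a=\xi_a/\mu^1_a$ and $V=\sum_a1/\mu^1_a=60+\frac{20}{17}$. With $\mathbf 1=(1,1,1,1)$,

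$$R^1=\mathbf 1^{\mathsf T}\mu^1-\mathrm{Id}+\tfrac1{500}\,\phi^{\mathsf T}\xi.$$

The matrices $\mathbf 1^{\mathsf T}\mu^1$ and $\phi^{\mathsf T}\xi/V$ are idempotent, and their product in either order is zero. Hence, with $\lambda=1-V/500\in(0,1)$,

$$e_a\exp(tR^1)=\mu^1+e^{-\lambda t}\,\frac{\phi_a}{V}\,\xi+O(e^{-t}).$$

So in regime 1 we have $m\to\mu^1$ and $x=e^{-\lambda t}Z\xi+O(e^{-t})$. Here $Z=(\phi_U-e^{-\lambda}\phi_W)/V$, and $U,W$ are the nucleotides at $u,w$. The distribution of $Z$ does not depend on $t$, and $Z\ne0$ when $U=W$. Therefore

$$e^{2\lambda t}F(t,0)\longrightarrow\tfrac1{16}\,\mathbb E[Z^2\mid\text{regime }1]\,\Big(|\xi|^2\langle\mu^1,\pi\rangle-\langle\xi,\mu^1\rangle\langle\xi,\pi\rangle\Big).$$

The last factor is $4(0.13)-(0.8)(0.8)=-0.12$. Choosing $t$ large, then $\zeta>0$ small, and then $r$ large gives $\Delta<0$. $\square$

**Remark** In this example every lineage follows the same process at the same rate, and all four sequences have the same expected base composition. By Theorem 1, recoding the nucleotides as purines and pyrimidines restores consistency, even though the recoded process is not Markovian.

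## 4 Conclusion

On four taxa a molecular clock is enough to make parsimony consistent for two colors, and for balanced trees, under all the models considered here. On a comb with more colors the substitution process matters. Ordinary parsimony is consistent for symmetric rate matrices. With sufficiently many colors it can fail for reversible models whose frequencies are arbitrarily close to uniform. Among the weights $(\pi_a\pi_b)^{-\beta}$, exactly one choice, $\beta=1$, gives consistency for all stationary reversible models.

Our counterexamples are obtained by limiting arguments and involve long edges. They show that no general theorem is available for ordinary parsimony, but they do not indicate how often it fails on real data. We have also not settled the stationary four-color models outside Theorem 4, which include general reversible models with very unequal base frequencies. It would be interesting to know the least number of colors for which a stationary reversible counterexample exists.
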